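# A superlinearly convergent penalty approach for degenerate MPCC problems with analytic data

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a penalization-regularization method for the MPCC (Mathematical Program with Complementarity Constraints) whose rate of convergence requires no constraint qualification, second-order condition, strict complementarity or isolated solution. We assume that the data are real analytic, that the objective is bounded below, and that the approximate solutions of the subproblems stay bounded. For almost every choice of an anchor point, each iteration eventually consists of one extrapolation and one Newton step, and the whole sequence converges with an R-order greater than one. If the starting point is feasible, so is the limit, and it is M-stationary whenever MPCC-MFCQ holds there. The order depends on the problem, and we prove that this is unavoidable: no deterministic method using derivatives of bounded order attains a common order greater than one on all analytic problems, even with two variables. The results are asymptotic and assume exact arithmetic.**

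***Index Terms*—Complementarity constraints, Penalty function, Superlinear convergence, Puiseux series, Lower bounds.**

## I. INTRODUCTION

The subject of this paper is the problem

$$\begin{array}{ll}\min\limits_{x\in\mathbb R^n}& f(x)\\ \text{s.t.}& g(x)\le0,\quad h(x)=0,\\ &0\le G(x)\perp H(x)\ge0,\end{array}\qquad\text{(MPCC)}$$

where $g$ has $q$ components, $h$ has $p$, and $G,H$ have $m$ each.

Penalty and relaxation methods replace (MPCC) by smooth problems that depend on a parameter $t>0$. Abdallah and Haddou [1] combine slack variables, the $\theta$-regularization of [13] and a penalty term from [15]. They make $t$ an optimization variable so as to avoid a rule for updating it. Their analysis concerns accumulation points and gives no rate. This raises a basic question: how fast can $t$, and the error with it, be driven to zero?

The known answers need a regular solution. SQP methods [10] and interior methods [6], [17] converge superlinearly near strongly stationary points, under MPCC-LICQ and second-order conditions. Active-set and semismooth Newton methods [14], [16] use assumptions of the same kind; see also the recent analysis [21]. Piecewise SQP [19] and Levenberg-Marquardt methods [12] need regular branches or a Lipschitzian error bound.

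One can also apply a method for degenerate nonlinear programs to one branch of the feasible set. Stabilized SQP then requires a multiplier satisfying the second-order sufficient condition [8], and the method of [2] requires MFCQ and quadratic growth. However, a minimizer of (MPCC) may have no multiplier at all, may lack quadratic growth, and may lie in a continuum of minimizers.

We show that, for analytic data, these degeneracies do not prevent superlinear convergence.

1. We construct an algorithm that uses first and second derivatives and no constant depending on the problem. Suppose that $f$ is bounded below and that the approximate solutions of the subproblems are bounded. Then, for almost every anchor point, the iterates converge with an R-order greater than one, eventually at the cost of one Newton step each. Accuracy $\varepsilon$ thus takes $O(\log\log(1/\varepsilon))$ evaluations. From a feasible starting point the limit is feasible, and it is M-stationary under MPCC-MFCQ (Theorem 5.5).
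2. Every strict local minimizer is reached at such a rate, if the subproblems are minimized in a neighborhood of it and the first parameter is small enough (Theorem 5.6). The minimizer need not be strongly stationary, or even weakly stationary.
3. For every $\rho>1$ and every deterministic method using derivatives of bounded order, there is an analytic problem in two variables on which the R-order is at most $\rho$ (Theorem 6.1).

To our knowledge, the first and third results are new even for ordinary nonlinear programs. Infinite differentiability would not be enough: for zeros of $C^\infty$ functions of one variable, bisection is essentially optimal [24].

Section II collects definitions, and Section III describes the smoothing function. Section IV presents the method and its antecedents. Section V proves convergence, and Section VI proves the lower bound.

Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm or an induced norm. For a function of $(z,t)$, the symbols $\nabla$ and $\nabla^2$ refer to $z$.

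## II. DEFINITIONS AND PRELIMINARIES

### A. Stationarity and order of convergence

For $\lambda_0\ge0$ and $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$, let
$$\mathcal L(x,\lambda_0,\lambda)=\lambda_0f(x)+g(x)^T\lambda^g+h(x)^T\lambda^h-G(x)^T\lambda^G-H(x)^T\lambda^H .$$
At a feasible point $x^*$, consider the conditions
$$\begin{gathered}\nabla_x\mathcal L(x^*,\lambda_0,\lambda)=0,\qquad\lambda^g\ge0,\\ \lambda_i^gg_i(x^*)=\lambda_l^GG_l(x^*)=\lambda_l^HH_l(x^*)=0\quad\text{for all }i,l.\end{gathered}\tag{II.1}$$

**Definition 2.1:** The point $x^*$ is *weakly stationary* if (II.1) has a solution with $\lambda_0=1$. It is *M-stationary* if such a solution also satisfies
$$\lambda_l^G,\lambda_l^H>0\quad\text{or}\quad\lambda_l^G\lambda_l^H=0\qquad\text{for all }l.\tag{II.2}$$
It is *strongly stationary* if such a solution has $\lambda_l^G,\lambda_l^H\ge0$ whenever $G_l(x^*)=H_l(x^*)=0$.

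**Definition 2.2:** MPCC-MFCQ holds at $x^*$ if (II.1) with $\lambda_0=0$ implies $\lambda=0$.

**Definition 2.3:** A sequence $z_k$ converges to $z^*$ with *R-order at least* $\rho>1$ if $\|z_k-z^*\|\le C\exp(-\gamma\rho^k)$ for some $C,\gamma>0$.

### B. Subanalytic functions

We write "subanalytic" for "globally subanalytic". We use the following standard facts; see [7] and its references.

**(S1)** Semialgebraic sets are subanalytic, as are the restrictions to compact boxes of functions analytic on $\mathbb R^n$. The class is stable under Boolean operations, products and projections, hence under composition, differentiation and partial minimization.

**(S2)** A subanalytic subset of $\mathbb R$ is a finite union of points and intervals. Suppose that a subanalytic set of pairs $(z,t)$ has finite sections for all small $t>0$. Then, for small $t>0$, it is a finite union of graphs of subanalytic maps of $t$.

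**(S3)** A subanalytic function of $t>0$ is, for small $t$, the sum of a convergent Puiseux series $\sum_{i\ge i_0}a_it^{i/c}$, with integers $c\ge1$ and $i_0$. In particular, its sign is constant near $0$. If it is positive, it exceeds some power of $t$ near $0$. If it is bounded, one can take $i_0=0$.

## III. THE $\theta$ SMOOTHING FUNCTION

We use the function $\theta(\tau,u)=u/(u+\tau)$ of [1], [13]. For $u,v>0$, the equation $\theta(\tau,u)+\theta(\tau,v)=1$ is equivalent to $uv=\tau^2$. We take $\tau=t^2$ and parametrize this curve by
$$u=\varphi(t,y),\qquad v=\varphi(t,-y),\qquad\varphi(t,y):=\tfrac12\Big(y+\sqrt{y^2+4t^4}\Big).$$
Primes denote derivatives of $\varphi$ in its second argument.

**Lemma 3.1:** Let $t>0$ and $\kappa=\varphi'(t,y)$.

(i) $\varphi(t,y)-\varphi(t,-y)=y$ and $0\le\varphi(t,y)-\max(y,0)\le t^2$.

(ii) $0<\kappa<1$, $\varphi'(t,-y)=1-\kappa$, and $\varphi''(t,\pm y)=2t^{-2}(\kappa(1-\kappa))^{3/2}$.

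(iii) For $i=1,2,3$, the $i$-th derivative of $\varphi(t,\cdot)$ is $O(t^{2-2i})$, uniformly in $y$.

*Proof.* Put $R=\sqrt{y^2+4t^4}$. Part (i) follows from $|y|\le R\le|y|+2t^2$. Part (ii) follows from $\kappa=(1+y/R)/2$, $\kappa(1-\kappa)=t^4/R^2$ and $\varphi''=2t^4/R^3$. For (iii), note that $\varphi(t,y)=t^2\varphi(1,y/t^2)$ and that the first three derivatives of $\varphi(1,\cdot)$ are bounded. ∎

## IV. A PENALIZATION-EXTRAPOLATION APPROACH

Extrapolation along a path of penalized solutions goes back to Fiacco and McCormick [9], in the regular case. For degenerate linear complementarity problems, Stoer, Wechs and Mizuno [25] obtained superlinear convergence by using $\sqrt t$ as the variable. Basu and Mohammad-Nezhad [3] compute symbolically a root of $t$ in which a semidefinite central path is analytic.

The closest idea to ours is the power series endgame of Morgan, Sommese and Wampler [20]. It estimates the singular endpoint of a homotopy path by interpolation in $t^{1/c}$. We feed such an interpolant back into a single Newton correction. We then show that this loop sustains a superlinear decrease of $t$, despite the ill-conditioning and without knowledge of $c$. The use of a generic anchor comes from probability-one homotopies [5].

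### A. The formulation

Let $z=(x,s,y)\in\mathbb R^n\times\mathbb R^q\times\mathbb R^m$, and fix an *anchor* $a$ in the same space. With operations taken componentwise, define
$$F(z,t)=\big(g(x)+s^2,\ h(x),\ \varphi(t,y)-G(x),\ \varphi(t,-y)-H(x)\big),$$
$$P(z,t)=f(x)+\frac{\|F(z,t)\|^2}{2t}+\frac t2\|z-a\|^2.\tag{IV.1}$$
A point $x$ is feasible if and only if $F(z,0)=0$ for some $s,y$. By Lemma 3.1, on bounded sets,
$$\text{the derivatives of }P(\cdot,t)\text{ of orders }1,2,3\text{ are }O(t^{-5}).\tag{IV.2}$$

The *lift* of $x$ is the point $z$ with $s=\sqrt{\max(-g(x),0)}$ and $y=G(x)-H(x)$. If $x$ is feasible, its lift satisfies $F(z,t)=O(t^2)$, so
$$P(z,t)=f(x)+O(t).\tag{IV.3}$$
We write the Newton step as $\mathcal N_t(z)=z-\nabla^2P(z,t)^{-1}\nabla P(z,t)$.

### B. The fast iteration

Given an integer $L\ge1$, called the *level*, put
$$M=L^2,\qquad\rho=(3/2)^{1/M}.$$
The *run of level $L$ from $(z,t)$*, where $0<t<1$, is defined as follows.

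*Start-up.* For $i=1,\dots,M$, let $t_i=t(1-t^L)^{i-1}$. Obtain $z_i$ by applying $\mathcal N_{t_i}$ to $z$ exactly $L$ times.

*Iteration.* For $k\ge M$, let $t_{k+1}=t_k^\rho$. With $\sigma_i=t_i^{1/L}$ and $I_k=\{k-M+1,\dots,k\}$, compute
$$\hat z_{k+1}=\sum_{i\in I_k}\ell_iz_i,\qquad\ell_i=\prod_{l\in I_k\setminus\{i\}}\frac{\sigma_{k+1}-\sigma_l}{\sigma_i-\sigma_l},\qquad z_{k+1}=\mathcal N_{t_{k+1}}(\hat z_{k+1}).\tag{IV.4}$$

Let $\mu_k$ be the minimum of $1$ and the least eigenvalue of $\nabla^2P(\hat z_k,t_k)$. Let $z^0$ be the lift of a starting point $x^0$. We monitor the run with the following tests, the last three for each $k>M$:

- **(T0)** $\|z_M-z\|\le t^{1/(2L)}$;
- **(T1)** $\mu_k>0$ and $\|\nabla P(\hat z_k,t_k)\|\le t_k^6\mu_k^2$;
- **(T2)** $\|\hat z_k-z_{k-1}\|\le t_{k-1}^{1/(2L)}$;
- **(T3)** $P(\hat z_k,t_k)\le P(z^0,t_k)+t_k$.

An iteration, tests included, evaluates the data and their first two derivatives at one new point.

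### C. The algorithm

Let $(L_j)_{j\ge1}$ be the sequence $1;\ 1,2;\ 1,2,3;\dots$ Each positive integer occurs infinitely often, and $L_j\le\sqrt{2j}$.

> **Algorithm.** Choose $x^0$, $a$ and an integer $j_1\ge1$. For $j=j_1,j_1+1,\dots$, perform *stage* $j$:
>
> 1. Put $t=2^{-j}$. Find $z$ such that
> $$P(z,t)\le P(z^0,t),\qquad\|\nabla P(z,t)\|\le t^j,\qquad\nabla^2P(z,t)\succeq-t^jI.$$
> 2. Perform the run of level $L_j$ from $(z,t)$. Go to the next stage as soon as a Newton step is undefined or a test fails.

We make three assumptions.

- **(A1)** The data are real analytic on $\mathbb R^n$, and $f$ is bounded below.
- **(A2)** The anchor lies outside the null set of Lemma 5.1 below.
- **(A3)** The points found in Step 1 form a bounded set.

Replacing $f$ by $e^f$ ensures the lower bound in (A1), and changes neither the minimizers nor the stationary points. Under (A1), $P(\cdot,t)$ is smooth and coercive. Step 1 can therefore be completed in finitely many iterations of a second-order trust-region method, started at $z^0$ or at any better point.

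**Remark 4.1:** Under (A1), assumption (A3) holds if $g$ includes upper and lower bounds on all variables. It also holds if $f$ is coercive and $x^0$ is feasible. Indeed, $P(z,t)\le P(z^0,t)$ bounds $F(z,t)$ uniformly in $t\le1$. This bounds $x$ in the first case, and (IV.3) bounds $x$ in the second. Then $s$ and $y$ are bounded by the definition of $F$ and Lemma 3.1(i).

## V. CONVERGENCE ANALYSIS

We assume (A1) throughout this section. We first describe the critical points of $P$.

**Lemma 5.1:** There is a null set of anchors, depending only on the data, outside which the following holds. For every closed ball $B$, there are $\bar t\in(0,1/2]$, integers $c\ge1$ and $N\ge6$, and finitely many *paths* $\zeta:(0,\bar t]\to B$ with these properties.

(i) For $t\le\bar t$, the points $\zeta(t)$ are exactly the critical points of $P(\cdot,t)$ in $B$. Each map $\sigma\mapsto\zeta(\sigma^c)$ extends analytically to a neighborhood of $[0,\bar t^{1/c}]$.

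(ii) For $t\le\bar t$, we have $\|\nabla^2P(\zeta(t),t)^{-1}\|\le t^{-N}$. The derivatives of $P(\cdot,t)$ of orders $1,2,3$ are bounded by $t^{-N}$ within distance $1$ of $B$.

(iii) For every $L$ there is $N'$ such that, for small $t$, each $z\in B$ with $\|\nabla P(z,t)\|\le t^{N'}$ lies within $t^L$ of some $\zeta(t)$.

*Proof.* The map $A(z,t)=a+\nabla P(z,t)/t$ does not depend on $a$. The function $P(\cdot,t)$ has a degenerate critical point exactly when $a$ is a critical value of $A(\cdot,t)$. The set of such pairs $(a,t)$ is a countable union of compact sets. By Sard's theorem, its section at each $t$ is null. By Fubini's theorem, its section at $a$ is null for almost every $a$. Fix such an $a$.

By (S1), the set of $t\in(0,1]$ for which $P(\cdot,t)$ has a degenerate critical point in $B$ is subanalytic. It is null, so it is finite. For small $t$, the critical points in $B$ are therefore nondegenerate, and hence finite in number. Now (S2) and (S3) give (i). Part (ii) follows from (S3) and (IV.2).

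For (iii), consider
$$\min\{\|\nabla P(z,t)\|:\ z\in B,\ \|z-\zeta(t)\|\ge t^L\text{ for all paths }\zeta\},$$
with value $1$ if the set is empty. This function of $t$ is subanalytic, and it is positive by compactness. By (S3), it exceeds some $t^{N'}$ for small $t$. ∎

In the next two statements, $\zeta$, $c$, $N$ and $\bar t$ are as in Lemma 5.1.

**Lemma 5.2:** If $t\le\bar t$ and $\|z-\zeta(t)\|\le t^{2N+1}$, then $\mathcal N_t(z)$ is defined and
$$\|\mathcal N_t(z)-\zeta(t)\|\le t^{-2N}\|z-\zeta(t)\|^2.$$
After $i$ Newton steps, the distance to $\zeta(t)$ is at most $t^{2^i}$.

*Proof.* The Hessians at $z$ and $\zeta(t)$ differ by at most $t^{N+1}\le t^N/2$. Hence $\|\nabla^2P(z,t)^{-1}\|\le2t^{-N}$. Taylor's formula gives
$$\|\nabla P(z,t)+\nabla^2P(z,t)(\zeta(t)-z)\|\le\tfrac12t^{-N}\|z-\zeta(t)\|^2,$$
which proves the first estimate. The quantity $t^{-2N}\|z-\zeta(t)\|$ is initially at most $t$, and after each step it is at most the square of its previous value. ∎

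The next result is the core of the analysis. Extrapolation keeps about two thirds of the required number of correct digits, and one Newton step restores the rest.

**Proposition 5.3:** Let $L\ge9N$ be a multiple of $c$. For all sufficiently small $t$ and all $z$ with $\|z-\zeta(t)\|\le t^L$, the run of level $L$ from $(z,t)$ is well defined, and
$$\|z_k-\zeta(t_k)\|\le t_k^L\quad(k\ge1),\qquad\|\hat z_k-\zeta(t_k)\|\le t_k^{5N}\quad(k>M).\tag{V.1}$$

*Proof.* The constants $C$ below may depend on $L$ and $\zeta$, but not on $t$, $z$ or $k$.

*Start-up.* Let $i\le M$. For small $t$, we have $t/2\le t_i\le t$ and $t-t_i\le Mt^{L+1}$. The Puiseux expansion gives $\|\zeta'(\tau)\|\le1/\tau$ for small $\tau$. Hence
$$\|z-\zeta(t_i)\|\le(1+2M)t^L\le t_i^{2N+1}.\tag{V.2}$$
Since $L\ge54$, we have $2^L\ge L^3+L$. Lemma 5.2 yields
$$\|z_i-\zeta(t_i)\|\le t_i^{L^3+L}\qquad(i\le M).\tag{V.3}$$

Now let $k\ge M$, assume (V.1) up to index $k$, and put $T=t_{k+1}$.

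*Nodes.* Since $\rho^M=3/2$, every $i\in I_k$ with $i\ge M$ satisfies $t_i\le T^{2/3}$. If $I_k$ contains an index $i<M$, it also contains $M$, and $t_i\le2t_M$. Thus
$$t_i\le2T^{2/3}\qquad(i\in I_k).\tag{V.4}$$

*Weights.* Since $0<\sigma_{k+1}<\sigma_l$, the factor of $\ell_i$ with index $l$ has modulus at most $1/(1-\beta)$, where $\beta=\min(\sigma_i,\sigma_l)/\max(\sigma_i,\sigma_l)$.

If $\max(i,l)>M$, then $\beta\le t^{(\rho-1)/L}\le1/2$ for small $t$. Otherwise, $\beta\le(1-t^L)^{1/L}\le1-t^L/L$. Consequently,
$$|\ell_i|\le2^M\quad(i>M),\qquad|\ell_i|\le L^Mt^{-L^3}\quad(i\le M).$$
Use the induction hypothesis in the first case and (V.3) in the second. With (V.4), both give
$$|\ell_i|\,\|z_i-\zeta(t_i)\|\le Ct_i^L\le CT^{2L/3}.\tag{V.5}$$

*Interpolation.* Since $c$ divides $L$, the map $\sigma\mapsto\zeta(\sigma^L)$ has a bounded $M$-th derivative on $[0,\bar t^{1/L}]$. Apply the Lagrange remainder formula to each component. With (V.4) and $M/L=L$, we get
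$$\Big\|\sum_{i\in I_k}\ell_i\zeta(t_i)-\zeta(T)\Big\|\le C\prod_{i\in I_k}\sigma_i\le CT^{2L/3}.\tag{V.6}$$

*Correction.* By (V.5) and (V.6), $\|\hat z_{k+1}-\zeta(T)\|\le CT^{2L/3}$. This is at most $T^{5N}$ for small $t$, because $2L/3\ge6N$ and $T\le t$. Lemma 5.2 then gives
$$\|z_{k+1}-\zeta(T)\|\le C^2T^{4L/3-2N}\le C^2T^{L+N}\le T^L.$$
None of the smallness conditions on $t$ depends on $k$, so the induction is complete. ∎

We next identify the limits of local minimizers of $P$. The use of curvature to exclude two negative multipliers follows [11], [23].

**Lemma 5.4:** Let $t_k\searrow0$, and let $\tilde z_k\to z^*=(x^*,s^*,y^*)$, where $\tilde z_k$ is a local minimizer of $P(\cdot,t_k)$. If $F(z^*,0)=0$, then (II.1) and (II.2) hold at $x^*$ for some $(\lambda_0,\lambda)\ne0$ with $\lambda_0\ge0$.

*Proof.* We omit the index $k$ and put $\eta=F(\tilde z,t)/t$. Along a subsequence, $(1,\eta)/\|(1,\eta)\|$ tends to a unit vector $(\lambda_0,\lambda)$, and $\kappa_l=\varphi'(t,y_l)$ tends to some $\bar\kappa_l\in[0,1]$. Dividing $\nabla_xP=0$ by $\|(1,\eta)\|$ gives $\nabla_x\mathcal L(x^*,\lambda_0,\lambda)=0$ in the limit.

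Write $a_i^s$ and $a_l^y$ for the corresponding components of the anchor. The optimality conditions in $s_i$ are
$$(2\eta_i^g+t)s_i=ta_i^s,\qquad2\eta_i^g+4s_i^2/t+t\ge0.$$
The equation gives $\lambda_i^gs_i^*=0$, so $\lambda_i^gg_i(x^*)=0$. If $\lambda_i^g<0$, then $\eta_i^g$ stays below a negative constant. The equation then gives $s_i=O(t)$, which contradicts the inequality. Thus $\lambda^g\ge0$.

By Lemma 3.1, the conditions in $y_l$ are
$$\kappa_l\eta_l^G-(1-\kappa_l)\eta_l^H+t(y_l-a_l^y)=0,$$
$$\frac{\kappa_l^2+(1-\kappa_l)^2}{t}+\frac{2(\kappa_l(1-\kappa_l))^{3/2}}{t^2}\,(\eta_l^G+\eta_l^H)+t\ge0.\tag{V.7}$$
The equation gives $\bar\kappa_l\lambda_l^G=(1-\bar\kappa_l)\lambda_l^H$, and hence $\lambda_l^G\lambda_l^H\ge0$. If $G_l(x^*)>0$, then $y_l^*>0$, so $\bar\kappa_l=1$ and $\lambda_l^G=0$. Likewise, $H_l(x^*)>0$ implies $\lambda_l^H=0$.

Finally, suppose that $\lambda_l^G$ and $\lambda_l^H$ are both negative. Then $0<\bar\kappa_l<1$. The left side of (V.7) is at most $1/t-\delta/t^2+t$ for some $\delta>0$, which is negative for small $t$. This contradiction proves (II.2). ∎

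We can now state the main result.

**Theorem 5.5:** Assume (A1)–(A3).

(i) The algorithm has a last stage, whose run never stops.

(ii) The iterates $z_k$ and $\hat z_k$ of that run converge to a point $z^*=(x^*,s^*,y^*)$ with R-order at least $\rho=(3/2)^{1/L^2}>1$, where $L$ is the last level. In particular, a point within $\varepsilon$ of $z^*$ is obtained with $O(\log\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$.

(iii) The point $z^*$ is a limit of local minimizers of $P(\cdot,t_k)$. If $F(z^*,0)=0$, then $x^*$ is feasible and satisfies (II.1) and (II.2) with $(\lambda_0,\lambda)\neq0$. If MPCC-MFCQ also holds at $x^*$, then $x^*$ is M-stationary.

(iv) If $x^0$ is feasible, then $F(z^*,0)=0$ and $f(x^*)\le f(x^0)$.

*Proof.* (i) Suppose that there are infinitely many stages. Apply Lemma 5.1 to a ball containing all the points of Step 1, and fix a multiple $L\ge9N$ of $c$. Consider a stage $j$ with $L_j=L$ and $j$ sufficiently large.

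By Lemma 5.1(iii), the point $z$ of Step 1 is within $t^L$ of $\zeta(t)$ for some path $\zeta$. There are finitely many paths, so Proposition 5.3 applies when $j$ is large. Moreover,
$$\nabla^2P(\zeta(t),t)\succeq-(t^j+t^{L-N})I.$$
All eigenvalues of this Hessian have modulus at least $t^N$, so it is positive definite. By continuity and nonsingularity, the Hessian is positive definite along the whole path. We now check the tests.

Test (T0) follows from (V.2) and (V.3).

By (V.1) and Lemma 5.1(ii), $\mu_k\ge t_k^N/2$ and $\|\nabla P(\hat z_k,t_k)\|\le t_k^{4N}$. Since $N\ge6$, test (T1) holds.

The Puiseux expansion gives $\|\zeta(t_k)-\zeta(t_{k-1})\|\le Ct_{k-1}^{1/c}$. With (V.1) and $c\le L$, this proves (T2).

For (T3), let
$$\psi(\tau)=P(\zeta(\tau),\tau)-P(z^0,\tau)-\tau/2.$$
By (S3), $\psi$ has constant sign on some interval $(0,\bar\tau)$, which we can choose common to all paths. Step 1 gives $\psi(t)\le t^{L-N}-t/2<0$. Therefore $\psi(t_k)<0$ for all $k$, and
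$$P(\hat z_k,t_k)\le P(\zeta(t_k),t_k)+t_k^{4N}\le P(z^0,t_k)+t_k.$$
Thus stage $j$ never ends, which is a contradiction.

(ii) We do not know that the last level satisfies the hypotheses of Proposition 5.3, so from here on we use only the tests. Test (T1) gives $\|z_k-\hat z_k\|\le t_k^6$. With (T2),
$$\|z_k-z_{k-1}\|\le2t_{k-1}^{1/(2L)}\qquad(k>M).\tag{V.8}$$
Since $t_k=t_M^{\rho^{k-M}}$, we have $t_k^{1/(2L)}=\exp(-\gamma\rho^k)$ for some $\gamma>0$. The tail of this series is bounded by a constant times its first term. This proves (ii).

(iii) Consider the ball with center $\hat z_k$ and radius $R_k=3t_k^6\mu_k$. By (IV.2), for large $k$, we have $\nabla^2P(\cdot,t_k)\succeq(\mu_k/2)I$ on this ball. At a point $z'$ of its boundary, (T1) gives
$$\nabla P(z',t_k)^T(z'-\hat z_k)\ge\tfrac12\mu_kR_k^2-t_k^6\mu_k^2R_k>0.$$
The minimizer $\tilde z_k$ of $P(\cdot,t_k)$ over the ball is therefore interior, and $\tilde z_k\to z^*$. Lemma 5.4 gives the multipliers. Under MPCC-MFCQ, $\lambda_0>0$, and we divide by it.

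(iv) By (T3) and (IV.3), $P(\hat z_k,t_k)\le f(x^0)+O(t_k)$. Hence $f(x^*)\le f(x^0)$ and $\|F(\hat z_k,t_k)\|^2=O(t_k)$. ∎

As with other penalty methods, an infeasible starting point may lead to an infeasible limit. The next theorem shows that no strict local minimizer is out of reach.

**Theorem 5.6:** Assume (A1) and (A2). Let $\bar x$ be the unique minimizer of (MPCC) in a closed ball $V$ centered at $\bar x$, and let $x^0\in V$. Let $z(t)$ minimize $P(\cdot,t)$ subject to $x\in V$. If $j_1$ is large enough, then $z(2^{-j})$ is a valid choice in Step 1 for all $j\ge j_1$. With this choice, conclusions (i) and (ii) of Theorem 5.5 hold, and $x^*=\bar x$.

*Proof.* Comparison with the lift of $\bar x$ gives $P(z(t),t)\le f(\bar x)+O(t)$. Thus $F(z(t),t)\to0$, and $z(t)$ stays bounded. Every cluster point of its component $x(t)$ is feasible and has value at most $f(\bar x)$, so $x(t)\to\bar x$.

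For small $t$, the point $z(t)$ is therefore an unconstrained local minimizer, with $P(z(t),t)\le P(z^0,t)$. It is valid in Step 1, and (A3) holds.

Let $j$ be the last stage, $L=L_j$ and $t=2^{-j}$. By (T0) and (V.8),
$$\|z^*-z(t)\|\le3L^2\sum_{i\ge0}\big(t^{1/(2L)}\big)^{(3/2)^i}.$$
Since $L^2\le2j$ and $t^{1/(2L)}\le2^{-\sqrt{j/8}}$, this bound tends to zero as $j_1\to\infty$. So $z^*$ lies in the interior of a fixed ball, and $x^*\to\bar x$ as $j_1\to\infty$.

By Theorem 5.5(iii), $z^*$ is the endpoint of one of the finitely many paths of that ball. Hence $x^*=\bar x$ when $j_1$ is large. ∎

**Example 5.7:** Following [22], minimize $\exp(x_1+x_2-x_3)$ subject to $x_3\le4x_1$, $x_3\le4x_2$ and $0\le x_1\perp x_2\ge0$. The origin is the unique solution, and MPCC-MFCQ holds there. Every multiplier with $\lambda_0=1$ has $\lambda^G+\lambda^H=-2$, so the origin is not strongly stationary.

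For the problem of minimizing $e^x$ subject to $x^2=0$, the solution is not even weakly stationary. Its path satisfies $x(t)\sim-(t/2)^{1/3}$, which shows why roots of $t$ are needed. Theorem 5.6 applies to both problems.

## VI. A LOWER BOUND ON THE ERROR

In one variable, Newton's method applied to $f'/f''$ converges quadratically near every isolated critical point of an analytic function. In several variables, deflation [18] restores quadratic convergence at isolated complex roots, but the order of the derivatives it uses depends on the singularity. We show that, with derivatives of bounded order, no common order of convergence is possible.

A *method using $d$ derivatives* is any deterministic rule that chooses each query point $w_k$ from the derivatives of $f$ of orders $0,\dots,d$ at $w_1,\dots,w_{k-1}$. Its memory and its computations are unrestricted.

**Theorem 6.1:** Let $d\ge0$ and $\rho>1$. For every method using $d$ derivatives, there is a real analytic $f:\mathbb R^2\to[0,\infty)$ with the following properties. It has a unique critical point $w^*$, which is its global minimizer, and for some $C$,
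$$\|w_k-w^*\|\ge\exp(-C\rho^k)\qquad\text{for all }k.$$

Perturbations that vanish at earlier queries are a classical tool for such bounds [4]. The additional idea here is to hide a displacement of the minimizer from a whole block of queries, by keeping them off the floor of a narrow valley.

*Proof.* We construct $f$ on the square $(-1,1)^2$, with $w=(x,y)$. Composition with $\tanh$ in each coordinate transfers the result to $\mathbb R^2$, because $\tanh$ is a 1-Lipschitz analytic diffeomorphism onto $(-1,1)$.

*1) The functions.* For functions, $\|\cdot\|$ now denotes the supremum on the complex bidisc $|x|,|y|<2$. We take
$$f=UY^2+X^{2D},$$
where $X(x)$, $Y(x,y)$ and $U(x,y)$ are holomorphic, real at real points, and satisfy
$$\|X-x\|,\ \|Y-y\|,\ \|U-1\|\le1/10.\tag{VI.1}$$
Cauchy's estimate bounds $|X'-1|$, $|Y_y-1|$ and $|U_y|$ by $1/10$ for $|x|,|y|\le1$. Thus $X$ has a unique zero $\xi$ in $(-1,1)$, and $|\xi|\le1/10$.

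On the square, $f_y=Y(2UY_y+U_yY)$, and the second factor is positive. The critical points are therefore the solutions of $Y=X=0$. There is exactly one, and $f$ vanishes there.

Put $\nu=d+1$. For an integer $K\ge1$, define
$$E=\nu K,\qquad\Lambda=2+E(2E+5),\qquad b=(2E+4)^K,\qquad D=E(1+b).$$
Fix $K$ so large that $\Lambda\le\rho^K$.

*2) The invariant.* We answer the queries in blocks of $K$. At the beginning of a block, we have polynomials $X,Y,U$ satisfying (VI.1) and consistent with all previous answers. We also have a number $r>0$ and a real polynomial $\omega(x)$ such that:

- $\omega$ vanishes to order at least $\nu$ at the abscissa of each previous query;
- $\|\omega\|\le1$ and $|\omega(\xi)|\ge r$.

Since $|\omega'|\le1$ on $[-1,1]$, we have $|\omega(x)|\ge r/2$ for $|x-\xi|\le r/2$. Also, every previous abscissa is at distance at least $r$ from $\xi$.

Initially, $X=x$, $Y=y$, $U=\omega=1$ and $r=r_0$. Here $r_0$ is small in terms of $d$ and $K$, and all later values of $r$ are smaller.

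*3) Answering a block.* Denote its queries by $w_j=(x_j,y_j)$, $j=1,\dots,K$. Call $j$ *near* if $|x_j-\xi|<2^{-j}r$, and *far* otherwise. Let $m_0=r$ and $m_j=m_{j-1}^{2E+4}$. Before answering a near query $j$, we arrange that $|Y(w_j)|\ge m_j$.

Nothing is needed if $|Y(w_j)|\ge m_{j-1}/2$. Otherwise, let
$$W=r^2\omega\prod_{i<j,\ i\text{ far}}\Big(\frac{x-x_i}3\Big)^{\nu}\prod_{i<j,\ i\text{ near}}\Big(\frac{Y-Y(w_i)}4\Big)^{\nu}.$$
Then $\|W\|\le r^2$, and $W$ vanishes to order at least $\nu$ at all earlier queries.

For far $i<j$, we have $|x_j-x_i|\ge2^{-j}r$. For near $i<j$, we have $|Y(w_j)-Y(w_i)|\ge m_{j-1}/2$. So each fraction in $W$ has modulus at least $m_{j-1}^2$ at $w_j$. Also $r^2|\omega(x_j)|\ge m_{j-1}^4$. Hence $|W(w_j)|\ge m_j$.

We replace $Y$ by whichever of $Y\pm W$ has the larger modulus at $w_j$. Earlier answers, and the values of $Y$ at earlier queries, are unchanged. Each query is answered with the current $f$. At the end of the block,
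$$|Y(w_j)|\ge r^b\qquad\text{for all near }j.\tag{VI.2}$$

*4) Moving the minimizer.* Put
$$\omega_1=r^2\omega\prod_{j\text{ far}}\Big(\frac{x-x_j}3\Big)^\nu,\qquad\delta=r^{2E+4}.$$
Then $\|\omega_1\|\le r^2$, and $|\omega_1(x)|\ge\delta$ for real $x$ with $|x-\xi|\le2^{-K-1}r$. Choose a real $\xi^+$ such that
$$|\xi^+-\xi|\le\delta/2,\qquad|\xi^+-x_j|\ge\delta/(4K)\quad(j=1,\dots,K).$$
This is possible because the excluded intervals have total length at most $\delta/2$.

Let $X^+=X+\alpha\omega_1$, where $\alpha=-X(\xi^+)/\omega_1(\xi^+)$. Then $|\alpha|\le1$ and $X^+(\xi^+)=0$.

*5) Hiding the move.* Write
$$(X^+)^{2D}-X^{2D}=\omega_1S,\qquad S=\alpha\sum_{i=0}^{2D-1}(X^+)^iX^{2D-1-i}.$$
On the complex disc $|x-\xi|\le2r$, both $|X|$ and $|X^+|$ are at most $3r$. So $|S|\le Cr^{2D-1}$ there, where $C$ now denotes constants depending only on $d$ and $K$.

Let $T$ be the remainder of $S$ on division by $\prod_{j\text{ near}}(x-x_j)^\nu$. It is a Hermite interpolant with at most $E$ nodes, all within $r/2$ of $\xi$. Cauchy's formula on the circle $|x-\xi|=2r$ bounds each divided difference of order $i$ by $Cr^{2D-1-i}$. Newton's interpolation formula then gives $\|T\|\le Cr^{2D-E}$.

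Next, let
$$\Pi=\prod_{j\text{ near}}\Big(1-\frac{Y^2}{Y(w_j)^2}\Big)^\nu,\qquad U^+=U-\omega_1T\,\frac{1-\Pi}{Y^2}.$$
The last fraction is a polynomial in $Y$. By (VI.2), its norm is at most $Cr^{-2Eb}$. Hence
$$\|U^+-U\|\le Cr^{2+2D-E-2Eb}=Cr^{2+E}\le r^2.$$
The function $f^+=U^+Y^2+(X^+)^{2D}$ satisfies
$$f^+-f=\omega_1\,\big((S-T)+T\Pi\big).$$
The first factor vanishes to order at least $\nu$ at the far queries and at those of earlier blocks. The second does so at the near queries. Thus $f^+$ is consistent with every answer given so far.

*6) Conclusion.* Let $\omega^+=\omega\prod_{j=1}^K((x-x_j)/3)^\nu$. Then $\|\omega^+\|\le1$ and
$$|\omega^+(\xi^+)|\ge\frac r2\Big(\frac{\delta}{12K}\Big)^E\ge r^2(r\delta)^E=r^\Lambda.$$
The invariant is restored with $r^+=r^\Lambda$. After $l$ blocks, its parameter is $r_l=r_0^{\Lambda^l}$.

A block changes each of $X,Y,U$ by at most $Kr^2$ in norm. For small $r_0$, condition (VI.1) is therefore preserved throughout, and the three functions converge uniformly on the bidisc. The limiting $f$ is analytic and agrees with all the answers. So the method generates the same queries on it.

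After $l$ blocks, the zero of $X$ moves by at most $\sum_{i\ge l}r_i^2\le r_l/2$ in total. By the invariant, with $l=\lceil k/K\rceil$,
$$\|w_k-w^*\|\ge\tfrac12r_l\ge\tfrac12r_0^{\Lambda\rho^k}.$$
This proves the theorem. ∎

**Remark 6.2:** A method may report a separate estimate after each query. The theorem covers this case: count the estimates as further queries and replace $\rho$ by $\sqrt\rho$.

One may also restrict both variables of the problem on $\mathbb R^2$ to $[-1,1]$. The signs of $f_y$ and, where $Y=0$, of $f_x$ show that this creates no new KKT point. By Remark 4.1, the resulting problems satisfy (A1) and (A3). The two theorems therefore apply to a common class.

## VII. CONCLUSION

For analytic data, under (A1)–(A3), a penalization-regularization method can converge superlinearly with one Newton step per iteration, however degenerate the limit is. Constraint qualifications serve only to normalize the multipliers. Degeneracy does affect the order, and no deterministic method using derivatives of bounded order can keep that order away from one.

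The results are asymptotic and hold in exact arithmetic. We have not bounded the number of stages, the last level may be large, and we report no numerical experiments. An efficient estimate of the level, and the best order attainable for a given singularity, remain to be found.
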